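# The Optimal Dimension-Free Euclidean Rate of Regularized Minimizers of Convex Lipschitz Losses with a Strongly Convex Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Euclidean norm consistency of regularized loss minimizers can be improved by the choice of regularizer. We consider $n$ i.i.d. samples, convex Lipschitz losses, a strongly convex *expected* loss, and a true hypothesis in the unit ball. With scaled uniform convergence at rate $n^{-1/2}$, the framework of Honorio and Jaakkola guarantees an error of order $n^{-1/4}$. We show that the best dimension-free rate over all regularizers is $n^{-1/3}(\log n)^{-1/6}$, up to constant factors. Stochastic gradient descent attains $n^{-1/2}$ on the same problems.

The lower bound applies to every regularizer that is fixed in advance, convex or not, even if an oracle selects the penalty parameter. It needs a dimension that is a large polynomial in $n$, and the hard problem satisfies scaled uniform convergence. Tikhonov regularization matches the bound, by an analysis that gains a logarithmic factor over algorithmic stability. We also show that single coordinates escape the lower bound: with a small convex penalty on the unit ball, the $\ell_\infty$ error in dimension $p$ is $O(\sqrt{\log p/n})$.

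## 1. Introduction

A regularizer lets us estimate the minimizer of an expected loss from fewer samples than there are parameters. Many analyses require curvature of the *empirical* loss in the relevant directions (Negahban et al., 2012). The framework of (Honorio & Jaakkola, 2014) requires curvature only of the *expected* loss, and it admits nearly arbitrary regularizers. The price is a slow rate. With uniform convergence at rate $n^{-1/2}$ and a strongly convex expected loss, the guaranteed distance to the true hypothesis is of order $n^{-1/4}$. We ask whether a sharper analysis, or a better regularizer, can reach the parametric rate $n^{-1/2}$.

Convex Lipschitz losses are a natural test case, since stochastic gradient descent (SGD) reaches the parametric rate for them in every dimension (Nemirovski et al., 2009; Rakhlin et al., 2012). The fast rates for empirical minimizers in (Zhang et al., 2017; Liu et al., 2018) depend on the dimension. A dimension-free error of order $n^{-1/3}$ for Tikhonov regularization follows routinely from stability (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). This is the best dimension-free guarantee for a regularized minimizer that we know of.

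Several lower bounds are related to our question. Unregularized minimizers of convex losses can fail in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016), even when they are unique (Burla & Livni, 2026). Their sample complexity was settled up to logarithms in (Carmon et al., 2024). Tikhonov regularization is known to saturate in linear inverse problems and kernel regression (Groetsch, 1984; Li et al., 2023). These results concern particular estimators.

The closest works treat general regularizers. The work of (Dauber et al., 2020) shows that no fixed regularizer explains the output of SGD, by producing points that are better in both empirical loss and penalty. The work of (Sekhari et al., 2021) shows that every regularizer can have constant excess loss, even with a data-dependent penalty parameter. That construction uses exponential dimension and *nonconvex* sample losses. For convex sample losses, stability rules out such a failure.

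In this paper, we show that every regularizer is polynomially worse than SGD even for convex sample losses, in polynomial dimension. We also identify the optimal dimension-free Euclidean rate,

$$\rho_n = n^{-1/3}(\log n)^{-1/6}.$$

The lower bound combines a new convex example with a reduction from arbitrary regularizers to nearly rotation-invariant ones. The upper bound shows that the usual stability analysis is not tight.

## 2. Preliminaries

Let the hypothesis class be $\mathbb R^p$, and let $\|\cdot\|$ be the Euclidean norm. A *problem* consists of a distribution $\mathcal D$ and a loss $f_z:\mathbb R^p\to\mathbb R$ for each data point $z$. Given i.i.d. samples $z_1,\dots,z_n$, let

$$\widehat{\mathcal L}_n(\theta)=\frac1n\sum_i f_{z_i}(\theta),\qquad \mathcal L(\theta)=\mathbb E_{z\sim\mathcal D}f_z(\theta),\qquad \theta^*=\arg\min_\theta\mathcal L(\theta).$$

A *regularizer* is any function $\mathcal R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It may depend on $n$ and $p$. For $\lambda>0$, a point $\widehat\theta_n$ is a *$\xi$-approximate minimizer* if its value of $\widehat{\mathcal L}_n+\lambda\mathcal R$ is within $\xi$ of the infimum.

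### 2.1. Scaled Uniform Convergence

Our first assumption is that of (Honorio & Jaakkola, 2014), with the Euclidean scale. The hard problem will satisfy it. Our upper bounds do not need it.

**Assumption A** (Scaled uniform convergence)**.** *With probability at least $1-\delta$, we have $|\widehat{\mathcal L}_n(\theta)-\mathcal L(\theta)|\le\varepsilon_{n,\delta}\|\theta\|$ for all $\theta$.*

### 2.2. Convexity and Curvature

**Assumption B** (Convex Lipschitz losses)**.** *Every $f_z$ is convex, and is $G$-Lipschitz on the ball $\|\theta\|\le2$, where $G\ge1$.*

**Assumption C** (Strongly convex expected loss)**.** *The function $\mathcal L-\frac12\|\cdot\|^2$ is convex, and $\|\theta^*\|\le1$.*

Assumption C is the strongly convex case of norm-loss monotonicity in (Honorio & Jaakkola, 2014). Under Assumptions A and C, the Euclidean form of their Theorem 2 gives $\|\widehat\theta_n-\theta^*\|=O(\sqrt{\varepsilon_{n,\delta}})$ for exact minimizers with $\mathcal R=\|\cdot\|$.

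## 3. Theoretical Results

All proofs are in Appendix A.

### 3.1. A Lower Bound for Every Regularizer

First, we show that every hypothesis near $\theta^*$ can lose to another one that fits the data better and is penalized no more.

**Theorem 1** (Limit of norm consistency)**.** *There are absolute constants $G_0,c_0,n_0>0$ with the following property. Let $n\ge n_0$ and $p\ge n^{211}$, and fix a list of at most $2^n$ regularizers on $\mathbb R^p$. Then there is a problem that fulfills Assumption B with $G=G_0$ and Assumption C, such that with probability at least $1-1/n$:*

*(a) The inequality of Assumption A holds with rate $40/\sqrt n$.*

*(b) For every $\mathcal R$ in the list and every $\theta$ with $\|\theta-\theta^*\|\le c_0\rho_n$, there is a $\theta'$ with*

$$\mathcal R(\theta')\le\mathcal R(\theta),\qquad \widehat{\mathcal L}_n(\theta')\le\widehat{\mathcal L}_n(\theta)-c_0\rho_n^3 .$$

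*In particular, simultaneously for all $\mathcal R$ in the list, all $\lambda>0$ and all $\xi<c_0\rho_n^3$, every $\xi$-approximate minimizer satisfies $\|\widehat\theta_n-\theta^*\|>c_0\rho_n$.*

The conclusion is simultaneous, so cross-validation cannot help. Neither can an oracle that knows $\theta^*$ and picks $\lambda$ and a member of the list after seeing the data.

### 3.2. A Matching Upper Bound

Next, we show that the logarithm in $\rho_n$ belongs to the true rate.

**Theorem 2** (Optimal norm consistency)**.** *Under Assumptions B and C, let $n\ge2$ and $\lambda>0$, and let $\widehat\theta_n$ minimize $\widehat{\mathcal L}_n+\frac\lambda2\|\cdot\|^2$ over the unit ball. In every dimension,*

$$\mathbb E\|\widehat\theta_n-\theta^*\|^2\le4\lambda^2+\frac{12G^2}{\lambda n\sqrt{\log n}}+\frac{33G^2}{n^{3/4}} .$$

*For $\lambda=\rho_n$, the right-hand side is $O(G^2\rho_n^2)$.*

Stability gives the middle term without the factor $\sqrt{\log n}$. The constraint is inessential, since the penalty $2G\max(0,\|\theta\|-1)$ in its place yields the same minimizer.

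For fixed $G\ge G_0$ and $p\ge n^{211}$, the best worst-case root mean squared error of a regularized loss minimizer is therefore $\Theta(\rho_n)$.

### 3.3. Sparsistency and Sign Consistency

Finally, we show that Theorem 1 does not extend to the $\ell_\infty$-norm in polynomial dimension.

**Theorem 3** (Sparsistency and sign consistency)**.** *Under Assumptions B and C, let $\mathcal R$ be convex with a subgradient $\zeta$ at $\theta^*$. Fix $\lambda\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\widehat\theta_n$ of $\widehat{\mathcal L}_n+\lambda\mathcal R$ over the unit ball satisfies*

$$\|\widehat\theta_n-\theta^*\|_\infty\le\tau,\qquad\text{where }\ \tau=4\lambda\|\zeta\|+8G\sqrt{\log(2p/\delta)/n}.$$

*If all nonzero entries of $\theta^*$ exceed $2\tau$ in absolute value, then hard-thresholding at $\tau$ recovers the support and signs of $\theta^*$.*

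## 4. The Example

We now build the problem of Theorem 1. Throughout, $n$ exceeds a sufficiently large absolute constant.

A linear noise term will push the minimizer in a sample-dependent direction, and a convex link will pass this push to a direction in which the empirical loss is flat. This general idea appears in (Amir et al., 2021; Burla & Livni, 2026). Here the link must survive every regularizer and leave the expected loss strongly convex. We achieve this with a long chain of links.

### 4.1. A Chain of Sample-Dependent Directions

Let $k=\lceil(n/\log n)^{1/3}\rceil$, $H=\sum_{m=1}^k1/m$ and $N=n^{44}$. Let

$$w=\frac1{16\sqrt n},\qquad r=w\sqrt k=\Theta(\rho_n),\qquad \Delta=\frac{w}{\sqrt{2nH}}=\Theta(\rho_n^3).$$

Set $w_m=w$ for $1\le m\le k$, and $w_m=2^{k-m}w$ for $k<m\le2k$. Set $a_0=a_{2k}=0$, and for $1\le m<2k$ set

$$a_m=\frac{w_{m+1}}{w_m}\sqrt{\frac{m+1}{n-m}},\qquad\text{so that}\qquad\frac m{4n}\le a_m^2\le\frac{4k}n\le1. \tag{1}$$

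A data point $z=(j,\sigma)$ is uniform on $\{1,\dots,N\}\times\{-1,+1\}$. We call $j$ its index. Let $\mathcal S$ be the collection of all sets of $n$ data points with distinct indices. The sample belongs to $\mathcal S$ with probability at least $1-n^2/N\ge1-1/n$.

Let $U$ be the Euclidean space with orthonormal basis $e_I$, for $I\subseteq\{1,\dots,N\}$ with $|I|\le2k$. Define linear maps on $U$ by $(A\omega)_I=a_{|I|}\omega_I$ and

$$(B_z\omega)_I=\begin{cases}a_{|I|}\,\omega_I& j\in I,\\ \sigma\,\omega_{I\cup\{j\}}& j\notin I,\ |I|<2k,\\ 0&\text{otherwise.}\end{cases}$$

For $S\in\mathcal S$ and $0\le m\le2k$, let

$$\chi_m(S)=\binom nm^{-1/2}\sum_I\sigma_Ie_I,\qquad\psi(S)=\sum_{m=1}^{2k}w_m\chi_m(S).$$

Here $I$ ranges over the $m$-subsets of the indices of $S$, and $\sigma_I$ is the product of the corresponding signs. For fixed $S$, the vectors $\chi_m(S)$ are orthonormal. Note that $\|\psi(S)\|^2\le\frac43r^2$ and $\sum_mw_m\le1$.

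**Claim i** (Chain identities)**.** *Let $S\in\mathcal S$. For every $z\in S$, the vector $(B_z-A)\psi(S)$ is a multiple of $e_\emptyset$. For $1\le m<k$,*

$$\frac1n\sum_{z\in S}(B_z-A)^\top\chi_m(S)=\frac{\sqrt{(m+1)(n-m)}}{n}\big(\chi_{m+1}(S)-\chi_m(S)\big).$$

The sample thus ties each level of the chain to the next. The links behave like resistors in series, and the $m$-th has resistance of order $n/m$. Their harmonic sum is the source of the logarithm in $\rho_n$.

### 4.2. Reduction to Polynomial Dimension

We use the following form of the lemma of (Johnson & Lindenstrauss, 1984). For a finite set $\mathcal F$ of vectors of norm at most 2 and for $\eta\in(0,1)$, some linear map into dimension $O(\eta^{-2}\log|\mathcal F|)$ preserves all inner products on $\mathcal F$ up to an additive $\eta$.

Let $\mathcal F$ consist of all vectors $\chi_m(S)$ and $B_z^\top\chi_m(S)$, over all $m$, $S$ and $z$. Then $\log|\mathcal F|=O(n\log n)$. Taking $\eta=n^{-100}$, we obtain a map $J:U\to\mathbb R^q$ with $q=n^{202}$.

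Call a vector *light* if it is a linear combination of $\mathcal F$ whose coefficients have $\ell_1$-norm at most $n^{20}$. By bilinearity, light vectors satisfy

$$|\langle J\omega,J\omega'\rangle-\langle\omega,\omega'\rangle|\le n^{-60},\qquad\big|\|J\omega\|-\|\omega\|\big|\le n^{-30}. \tag{2}$$

Let $\mathcal Y$ be the set of vectors $y=\sum_{S,m}\alpha_{S,m}\chi_m(S)$ with $\|\alpha\|_1\le n^{20}$ and $\|y\|\le2$. This set is compact, convex and symmetric. For $y\in\mathcal Y$, both $Ay$ and $B_z^\top y$ are light. Define

$$x_S=J\psi(S),\qquad b_z(x)=\max_{y\in\mathcal Y}\langle JB_z^\top y,x\rangle .$$

By (2), we have $\|x_S\|^2\le2r^2$.

**Claim ii** (Small average influence)**.** *We have $0\le b_z(x)\le3\|x\|$. If a distribution $\pi$ gives each index probability at most $1/T$, where $T\le N$, then $\mathbb E_{z\sim\pi}b_z(x)^2\le17(k/T)\|x\|^2$.*

The next claim lets us tilt each tangent plane of $\|x\|^2$ so that it is at most about zero at every $x_S$ with $z\in S$.

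**Claim iii** (Smooth tilt)**.** *There is a smooth map $y:\mathbb R^q\to\mathcal Y$ with $y(0)=0$, whose first and second derivatives along unit directions lie in $n^{20}\mathcal Y$, such that for all $u$, all $S\in\mathcal S$ and all $z\in S$,*

$$\langle2u-JB_z^\top y(u),\,x_S\rangle\le\tfrac14\|u\|^2+4n^{-2}(1+\|u\|^2).$$

### 4.3. Losses with a Flat Direction

Let $\Gamma\subseteq\mathcal Y$ be the set of vectors $\sum_{m=1}^{k-1}\gamma_m\chi_m(S)$ with $S\in\mathcal S$ and $\|\gamma\|\le1$. For $x\in\mathbb R^q$, define

$$\begin{aligned}
g_z(x)&=\max_{u\in\mathbb R^q}\big\{\langle2u-JB_z^\top y(u),x\rangle-\|u\|^2\big\},\\
l_z(x)&=\max_{y\in\Gamma}\,\langle J(B_z-A)^\top y,x\rangle,\\
h_z(x)&=g_z(x)+l_z(x)-(2H)^{-1/2}\langle JB_z^\top e_\emptyset,x\rangle .
\end{aligned}$$

The three terms of $h_z$ supply the curvature, the links and the push, respectively.

**Claim iv** (Curved in expectation, flat on the sample)**.** *Each $h_z$ is convex, $h_z(0)=0$, and $\mathbb E_{\mathcal D}h_z\ge0$. Moreover, for every $S\in\mathcal S$:*

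*(a) $h_z(x)\le\|x\|^2+\bar b_z(x)$, where $0\le\bar b_z(x)\le10\|x\|$. The mean of $\bar b_z(x)^2$ is at most $n^{-1/2}\|x\|^2$, both under $\mathcal D$ and over $z\in S$.*

*(b) $h_z(x+e)+h_z(x-e)-2h_z(x)\ge2\|e\|^2-\epsilon_z(x,e)$ for all $x,e$, where $\epsilon_z\ge0$. If $\|x\|\le11$, then $\mathbb E_{\mathcal D}\epsilon_z(x,e)\le\|e\|^2$.*

*(c) If $\|x\|\le r/3$, then $\frac1n\sum_{z\in S}h_z(x)\ge-\Delta/2$.*

*(d) If $z\in S$ and $t\in[0,2]$, then $h_z(tx_S)\le-t\Delta+9n^{-2}$.*

### 4.4. Arbitrary Regularizers

It remains to place these losses where the regularizers cannot tell directions apart. We adapt the concentration argument of (Milman, 1971) so that it handles all sublevel sets at once. For a nonempty set $K$, let $d_K(\theta)=\min(1,\operatorname{dist}(\theta,K))$.

**Claim v** (Round section)**.** *In the setting of Theorem 1, there is a subspace $W\subseteq\mathbb R^p$ of dimension $q+1$ with the following property. For every nonempty sublevel set $K$ of a regularizer in the list, $d_K$ varies by at most $n^{-4}$ on the unit sphere of $W$.*

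Fix a unit vector $\theta^*\in W$. Let $V$ be its orthogonal complement in $W$, and identify $V$ with $\mathbb R^q$. We write each hypothesis as $\theta=\theta^*+x+v$, where $x\in V$ and $v\perp V$.

**Claim vi** (Rotation at no penalty)**.** *Let $\mathcal R$ be in the list. Let $\theta=\theta^*+x+v$ and $x^\circ\in V$, with $\|\theta-\theta^*\|$ and $\|x^\circ\|$ at most $1/100$. There are $\theta'=\theta^*+x'+v'$ and $t\in[0.9,1.1]$ such that*

$$\mathcal R(\theta')\le\mathcal R(\theta),\qquad\|x'-tx^\circ\|\le n^{-2},\qquad\|v'\|\le\|v\|+\|x\|^2+\|x^\circ\|^2+2n^{-4}.$$

The loss in Theorem 1 is

$$f_z(\theta)=\max\{h_z(x)+\|v\|^2,\ Q(\theta)\},\qquad Q(\theta)=2\|\theta-\theta^*\|^2-n^{-1/2}. \tag{3}$$

Rotating a hypothesis at distance $r_0$ from $\theta^*$ toward $x_S$ costs $O(r_0r^2+r^4)$ and gains a constant fraction of $\Delta$. The rotation therefore pays off until $r_0$ is of order $\Delta/r^2=\Theta(\rho_n)$.

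### 4.5. Rates and Novel Results

Table 1 compares the guarantees. The lower bound on the excess loss follows from Theorem 1 and Assumption C. The upper bound on it follows from stability, which bounds the expected excess loss of the estimator in Theorem 2 by $O(G^2/(\lambda n))+\lambda\,\mathbb E\|\widehat\theta_n-\theta^*\|$.

*Table 1. Worst-case rates under Assumptions B and C, for fixed $G\ge G_0$, constant confidence and $p\ge n^{211}$. The first column of rates also needs Assumption A with rate $O(n^{-1/2})$.*

| | Honorio & Jaakkola (2014) | Best regularizer | SGD |
|---|---|---|---|
| Excess loss | $n^{-1/2}$ | between $n^{-2/3}(\log n)^{-1/3}$ and $n^{-2/3}$ | $n^{-1}$ |
| Euclidean error | $n^{-1/4}$ | $\Theta\big(n^{-1/3}(\log n)^{-1/6}\big)$ | $n^{-1/2}$ |
| $\ell_\infty$ error | $n^{-1/4}$ | $O\big(\sqrt{\log p/n}\big)$ | $n^{-1/2}$ |

## 5. Concluding Remarks

Several questions remain open. We did not optimize the exponent 211, and the smallest dimension in which the rate $\rho_n$ appears is unknown. The excess loss and the $\ell_\infty$ error are determined only up to logarithmic factors in $n$ and $p$, respectively. Our hard problem has nonsmooth losses and depends on $n$ and on the list of regularizers. Theorem 1 does not cover regularizers that are freely built from the data, such as a penalty centered at a preliminary estimate.

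## A. Detailed Proofs

The proof of Theorem 1 uses Claims iv to vi. The proofs of the claims do not use the theorems.

### A.1. Proof of Theorem 1

*Proof.* We use the loss (3). By Claim iv(a),

$$0\le f_z(\theta)-Q(\theta)\le\max\{0,\ \bar b_z(x)-\|\theta-\theta^*\|^2+n^{-1/2}\}. \tag{4}$$

*Assumption B.* Each $f_z$ is convex. By (4), $|f_z|$ is bounded by an absolute constant on the ball of radius 3. Hence $f_z$ is $G_0$-Lipschitz on the ball of radius 2, for an absolute constant $G_0$.

*Assumption C.* We have $\mathcal L(\theta)\ge\mathbb Eh_z(x)+\|v\|^2\ge0=\mathcal L(\theta^*)$, so the unit vector $\theta^*$ minimizes $\mathcal L$.

Fix $\theta$ and a vector $e$, and let $e_V$ be the projection of $e$ on $V$. The second difference $f_z(\theta+e)+f_z(\theta-e)-2f_z(\theta)$ is at least that of any piece of (3) that attains the maximum at $\theta$. For the piece $Q$, it equals $4\|e\|^2$. For the other piece, it is at least $2\|e\|^2-\epsilon_z(x,e_V)$.

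If $\|x\|>11$, then (4) shows that $Q$ attains the maximum for all $z$. Otherwise, Claim iv(b) bounds the mean of $\epsilon_z$. In both cases,

$$\mathcal L(\theta+e)+\mathcal L(\theta-e)-2\mathcal L(\theta)\ge\|e\|^2 .$$

The continuous function $\mathcal L-\frac12\|\cdot\|^2$ is thus midpoint convex, and hence convex.

From here on, assume that the sample is some $S\in\mathcal S$.

*Part (a).* For $x\ne0$, the right-hand side of (4) is at most $n^{-1/2}+\bar b_z(x)^2/(4\|x\|^2)$. For $x=0$, it is at most $n^{-1/2}$. By Claim iv(a), both $\widehat{\mathcal L}_n-Q$ and $\mathcal L-Q$ take values in $[0,2n^{-1/2}]$. This proves (a) when $\|\theta\|\ge1/20$.

When $\|\theta\|<1/20$, we have $\bar b_z(x)\le1/2$ and $\|\theta-\theta^*\|^2\ge0.9$. Then (4) gives $\widehat{\mathcal L}_n(\theta)=Q(\theta)=\mathcal L(\theta)$.

*Part (b).* Let $r_0=\min\{r/3,\ \Delta/(100r^2)\}=\Theta(\rho_n)$, and let $\|\theta-\theta^*\|\le r_0$. By Claim iv(c),

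$$\widehat{\mathcal L}_n(\theta)\ge\|v\|^2-\Delta/2 .$$

Apply Claim vi with $x^\circ=x_S$ to obtain $\theta'$ and $t$. Then $\|v'\|\le\|v\|+3r^2$. Since $r^4=o(\Delta)$,

$$\|v'\|^2\le\|v\|^2+6r_0r^2+9r^4\le\|v\|^2+0.1\Delta .$$

Let $\theta''=\theta^*+tx_S+v'$. We have $Q(\theta'')=O(r^2)-n^{-1/2}\le-\Delta$. Together with Claim iv(d), this gives $f_z(\theta'')\le\|v\|^2-0.8\Delta+9n^{-2}$ for all $z\in S$. Since $\|\theta'-\theta''\|\le n^{-2}$,

$$\widehat{\mathcal L}_n(\theta')\le\|v\|^2-0.8\Delta+(9+G_0)n^{-2}\le\widehat{\mathcal L}_n(\theta)-\Delta/4 .$$

Finally, choose $c_0$ so that $c_0\rho_n\le r_0$ and $c_0\rho_n^3\le\Delta/4$. □

### A.2. Proof of Theorem 2

*Proof.* Let $X=\widehat\theta_n$, which is a symmetric function of the samples, and let $\bar X=\mathbb EX$. Let $X=\sum_{I\subseteq\{1,\dots,n\}}X_I$ be its orthogonal decomposition (Efron & Stein, 1981). That is, $X_I$ depends only on $(z_i)_{i\in I}$ and has mean zero in each of these variables. Let

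$$\nu_m=\sum_{|I|=m}\mathbb E\|X_I\|^2,\qquad\Phi(t)=\sum_{m\ge1}\nu_mt^m .$$

By symmetry, the sets $I$ that contain 1 contribute a fraction $m/n$ of $\nu_m$.

For $s\in[0,1]$, let

$$X_s=\sum_Is^{|I|}X_I,\qquad X_s'=\sum_Is^{|I\setminus\{1\}|}X_I .$$

The vector $X_s$ is the conditional mean of the estimator after each sample is independently redrawn with probability $1-s$. The vector $X_s'$ is the same, except that $z_1$ is never redrawn. Both lie in the unit ball.

Let $L_0=\mathbb E\widehat{\mathcal L}_n(X)=\mathbb Ef_{z_1}(X)$. Redrawing preserves the law of the sample, so Jensen's inequality gives

$$\mathbb Ef_{z_1}(X'_s)\le L_0 . \tag{5}$$

Let $Y$ be any symmetric function of the samples with values in the unit ball. The optimality of $X$ gives $\widehat{\mathcal L}_n(X)+\lambda\langle X,X-Y\rangle\le\widehat{\mathcal L}_n(Y)$. Hence

$$L_0+\lambda\,\mathbb E\langle X,X-Y\rangle\le\mathbb Ef_{z_1}(Y). \tag{6}$$

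In particular, the choice $Y=\bar X$ gives $L_0\le\mathcal L(\bar X)$.

*Step 1: Low orders carry little variance.* Let $t=s^2$, and let $Z$ be the average of $X'_s$ over $z_1$. Then $Z$ is independent of $z_1$ and has mean $\bar X$. Let $\beta^2=\mathbb E\|X_s'-Z\|^2\le1$. Orthogonality gives

$$\beta^2=\Phi'(t)/n,\qquad\mathbb E\|Z-\bar X\|^2=\Phi(t)-t\beta^2 .$$

By strong convexity, independence, the Lipschitz property and (5),

$$\mathcal L(\bar X)+\tfrac12\big(\Phi(t)-t\beta^2\big)\le\mathbb E\mathcal L(Z)=\mathbb Ef_{z_1}(Z)\le L_0+G\beta . \tag{7}$$

Thus $\Phi(t)\le3G\beta$, that is, $\Phi'\ge n\Phi^2/(9G^2)$. Unless $\Phi\equiv0$, we can integrate $-(1/\Phi)'\ge n/(9G^2)$ from $t$ to 1. For $t\in(0,1)$, we obtain

$$\Phi(t)\le\frac{9G^2}{n(1-t)},\qquad\frac{\Phi(t)}t\le\frac{36G^2}{n(1-t)} . \tag{8}$$

The second bound follows from the first because $\Phi(t)/t$ is nondecreasing. Letting $t\to0$ gives $\nu_1\le36G^2/n$.

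*Step 2: High orders can be removed cheaply.* Let $\kappa=n^{1/4}$ and $s_0=1-1/\kappa$. Let $\mu$ be the probability measure on $[0,s_0]$ with density $1/((1-s)\log\kappa)$. Its moments satisfy

$$\mu_m\le s_0^m,\qquad\mu_{m-1}-\mu_m=\frac{s_0^m}{m\log\kappa}.$$

Let $Y=\int X_s\,d\mu(s)$ and $Y'=\int X_s'\,d\mu(s)$. By orthogonality and (8),

$$\mathbb E\|Y-Y'\|^2=\sum_{m\ge1}\frac mn(\mu_{m-1}-\mu_m)^2\nu_m=\frac1{n\log^2\kappa}\int_0^{s_0^2}\frac{\Phi(t)}t\,dt\le\frac{36G^2}{n^2\log\kappa}.$$

By (5) and convexity, $\mathbb Ef_{z_1}(Y')\le L_0$. Hence (6) gives

$$\lambda\sum_{m\ge1}(1-\mu_m)\nu_m\le G\,\mathbb E\|Y-Y'\|\le\frac{12G^2}{n\sqrt{\log n}} .$$

Also, $\sum_{m\ge1}\mu_m\nu_m\le\Phi(s_0)\le9G^2n^{-3/4}$. Therefore

$$\mathbb E\|X-\bar X\|^2\le\frac{12G^2}{\lambda n\sqrt{\log n}}+\frac{9G^2}{n^{3/4}} .$$

*Step 3: Bias.* At $s=0$, inequality (7) gives $\mathcal L(\bar X)\le L_0+G\sqrt{\nu_1/n}\le L_0+6G^2/n$. With $Y=\theta^*$, inequality (6) gives

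$$L_0\le\mathcal L(\theta^*)-\lambda\langle\theta^*,\bar X-\theta^*\rangle\le\mathcal L(\theta^*)+\lambda\|\bar X-\theta^*\| .$$

By Assumption C, $\frac12\|\bar X-\theta^*\|^2\le\lambda\|\bar X-\theta^*\|+6G^2/n$. Thus $\|\bar X-\theta^*\|^2\le4\lambda^2+24G^2/n$. Adding the variance bound of Step 2 completes the proof. □

### A.3. Proof of Theorem 3

*Proof.* We condition on a bad event and track relative entropy one sample at a time, as in the method of (Marton, 1986).

Fix a unit vector $a$, and let $\Lambda=\log(2p/\delta)$. Let $F_z(x)=f_z(\theta^*+x)-f_z(\theta^*)$. Consider the compact convex set

$$\Big\{x:\ \|\theta^*+x\|\le1,\ \ \langle a,x\rangle\ge\tau,\ \ \tfrac1n\textstyle\sum_iF_{z_i}(x)+\lambda\langle\zeta,x\rangle\le0\Big\}.$$

It contains $\widehat\theta_n-\theta^*$ whenever $\langle a,\widehat\theta_n-\theta^*\rangle\ge\tau$. Suppose that it is nonempty with probability at least $e^{-\Lambda}$. Condition on this event throughout, and let $X$ be the element of least norm in the set. The samples remain exchangeable, and $X$ is a symmetric function of them.

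Let $M_i=\mathbb E[X\mid z_1,\dots,z_i]$ and $m_i=\mathbb E\|M_i\|^2$. Then $\tau^2\le m_0\le\dots\le m_n\le4$. Exchangeability, Jensen's inequality and the Lipschitz property give

$$\lambda\|\zeta\|\sqrt{m_0}\ge\mathbb EF_{z_i}(X)\ge\mathbb EF_{z_i}(M_i)\ge\mathbb EF_{z_i}(M_{i-1})-G\sqrt{m_i-m_{i-1}} .$$

Let $\kappa_i$ be the expected relative entropy, with respect to $\mathcal D$, of the law of $z_i$ given $z_1,\dots,z_{i-1}$. The chain rule gives $\sum_i\kappa_i\le\Lambda$. Since $|F_z(x)|\le G\|x\|$, Assumption C, Pinsker's inequality and the Cauchy-Schwarz inequality give

$$\mathbb EF_{z_i}(M_{i-1})\ge\tfrac12m_{i-1}-G\sqrt{2m_{i-1}\kappa_i} .$$

At least $n/2$ indices have $\kappa_i\le2\Lambda/n$. For each of them, the last two displays yield

$$G\sqrt{m_i-m_{i-1}}\ge\tfrac12m_{i-1}-\tfrac\tau4\sqrt{m_{i-1}}\ge\tfrac14m_{i-1}.$$

It follows that $1/m_{i-1}-1/m_i\ge1/(16G^2+m_{i-1})\ge1/(20G^2)$. Summing gives $\tau^2\le40G^2/n$. This contradicts $\tau^2\ge64G^2(\log2)/n$.

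The set is therefore nonempty with probability less than $\delta/(2p)$. A union bound over the $2p$ signed coordinate vectors proves the $\ell_\infty$ bound. On that event, entries outside the support have absolute value at most $\tau$. Entries in the support have the correct sign and absolute value above $\tau$. □

### A.4. Proof of Claim i

*Proof.* Let $z=(j,\sigma)\in S$ and $|I|=m$. If $j\in I$ or $m=2k$, then $(B_z-A)^\top e_I=0$. Otherwise,

$$(B_z-A)^\top e_I=\sigma e_{I\cup\{j\}}-a_me_I . \tag{9}$$

Recall that $\binom n{m+1}/\binom nm=(n-m)/(m+1)$. For $m\ge1$, the definition of $a_m$ then makes the vector (9) orthogonal to $\psi(S)$. This proves the first statement.

For the second, multiply (9) by $\sigma_I$, and sum over $z\in S$ and over the $m$-subsets $I$ of the remaining indices of $S$. Each set of size $m+1$ occurs $m+1$ times, and each set of size $m$ occurs $n-m$ times. Since $w_{m+1}=w_m$ for $m<k$, normalizing gives the identity. □

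### A.5. Proof of Claim ii

*Proof.* By (1), $\|B_z\omega\|^2\le2\sum_{I\ni j}\omega_I^2$. Hence $\|B_z\|\le\sqrt2$, and (2) gives $b_z(x)\le3\|x\|$. Since $|I|\le2k$, we also have $\mathbb E_\pi\|B_z\omega\|^2\le4(k/T)\|\omega\|^2$.

Let $s^2=\mathbb E_\pi b_z(x)^2$, and assume that $s>0$. Let $y_z\in\mathcal Y$ attain $b_z(x)$, and let

$$\omega_0=s^{-1}\,\mathbb E_\pi\big[b_z(x)B_z^\top y_z\big].$$

This vector is light because $\mathbb E_\pi b_z(x)\le s$. For every unit vector $\omega$, the Cauchy-Schwarz inequality gives

$$\langle\omega_0,\omega\rangle\le2s^{-1}\,\mathbb E_\pi\big[b_z(x)\|B_z\omega\|\big]\le4\sqrt{k/T}.$$

Therefore $s=\langle J\omega_0,x\rangle\le(4\sqrt{k/T}+n^{-30})\|x\|$. The claim follows from $T\le n^{44}$. □

### A.6. Proof of Claim iii

*Proof.* We first decode $u$ into a vector $\widehat u\in U$ that has almost the same correlations with the chain. Let

$$\Psi(t)=n^{-2}\log\sum_{S\in\mathcal S}2\cosh\big(n^4\langle t,x_S\rangle\big),\qquad t(u)=\arg\min_{t\in\mathbb R^q}\ \tfrac12\|t-u\|^2+\Psi(t).$$

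The function $\Psi$ is smooth, even and convex. Also, $\Psi(0)\le1$ and $\Psi(t)\ge n^2\max_S|\langle t,x_S\rangle|$. Its gradient is $\nabla\Psi(t)=\sum_S\gamma_S(t)x_S$, where

$$\gamma_S(t)=n^2\,\frac{\sinh(n^4\langle t,x_S\rangle)}{\sum_{S'}\cosh(n^4\langle t,x_{S'}\rangle)} .$$

Let $\alpha_S(u)=\gamma_S(t(u))$ and $\widehat u=\sum_S\alpha_S(u)\psi(S)$. Optimality gives $J\widehat u=\nabla\Psi(t(u))=u-t(u)$.

Since $\langle t,\nabla\Psi(t)\rangle\ge0$, we have $\|J\widehat u\|\le\|u\|$. Comparison with $t=0$ gives $\Psi(t(u))\le1+\frac12\|u\|^2$. The vector $\widehat u$ is light, since $\|\alpha\|_1\le n^2$. Consequently,

$$\|\widehat u\|\le\|u\|+n^{-30},\qquad|\langle u-J\widehat u,x_S\rangle|\le n^{-2}(1+\|u\|^2). \tag{10}$$

With $\phi_m(u)=2a_m/(a_m^2+\|u\|^2)$, define

$$y(u)=\sum_S\sum_{m=1}^{2k-1}\alpha_S(u)\,\phi_m(u)\,w_m\,\chi_m(S).$$

That is, $y(u)$ multiplies the coordinates of $\widehat u$ with $|I|=m$ by $\phi_m(u)$, and deletes those with $|I|=2k$. We have $y(0)=0$. Since $\phi_m(u)\le\min\{1/\|u\|,\,4\sqrt n\}$, inequality (10) gives $\|y(u)\|\le2$.

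*Derivatives.* Primes denote derivatives along unit directions. The vector $\gamma/n^2$ is the difference of the two halves of a softmax vector, whose scores are linear in $t$ with slopes at most $n^4$. Thus $\|\gamma'\|_1=O(n^6)$ and $\|\gamma''\|_1=O(n^{10})$.

The map $t(u)$ is smooth by the implicit function theorem. Differentiating $t+\nabla\Psi(t)=u$ twice, and using $\nabla^2\Psi\succeq0$, gives $\|t'\|\le1$ and $\|t''\|=O(n^{10})$. Hence $\alpha$, $\alpha'$ and $\alpha''$ have $\ell_1$-norm $O(n^{16})$.

By (1), each of $\phi_m$, $\phi_m'$ and $\phi_m''$ is $O(a_m^{-3})=O(n^{3/2})$. So the coefficients of $y$, $y'$ and $y''$ have $\ell_1$-norm $O(n^{18.5})$. This gives $y\in\mathcal Y$ and $y',y''\in n^{20}\mathcal Y$.

*The inequality.* Let $z\in S$. Since $y(u)\perp e_\emptyset$, Claim i gives $\langle y(u),B_z\psi(S)\rangle=\langle Ay(u),\psi(S)\rangle$. By (2) and (10),

$$\langle2u-JB_z^\top y(u),x_S\rangle\le\langle2\widehat u-Ay(u),\psi(S)\rangle+3n^{-2}(1+\|u\|^2).$$

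The vector $2\widehat u-Ay(u)$ multiplies level $m$ of $\widehat u$ by $2\eta_m$. Here $\eta_m=\|u\|^2/(a_m^2+\|u\|^2)$ for $1\le m<2k$, and $\eta_{2k}=1$. By (1),

$$\sum_{m=1}^{2k-1}\eta_m^2\le\int_0^\infty\Big(\frac{\|u\|^2}{s/(4n)+\|u\|^2}\Big)^2ds=4n\|u\|^2 .$$

We have $2\sqrt n\,w=1/8$ and $w_{2k}\le n^{-30}$. The Cauchy-Schwarz inequality and (10) now give

$$\langle2\widehat u-Ay(u),\psi(S)\rangle\le2\|\widehat u\|\big(\tfrac18\|u\|+w_{2k}\big)\le\tfrac14\|u\|^2+n^{-2}(1+\|u\|^2).\qquad\square$$

### A.7. Proof of Claim iv

*Proof.* The maximum that defines $g_z$ is attained because $y$ is continuous and bounded. Both $g_z$ and $l_z$ are maxima of affine functions, and hence convex. Both are nonnegative and vanish at 0. The linear term has mean zero, since $B_z^\top e_\emptyset=\sigma e_{\{j\}}$. This proves the opening statements.

(a) Write

$$g_z(x)=\|x\|^2+\max_u\big\{-\|u-x\|^2-\langle JB_z^\top y(u),x\rangle\big\}. \tag{11}$$

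Thus $g_z(x)\le\|x\|^2+b_z(x)$. By (1) and (2), $l_z(x)\le b_z(x)+3\sqrt{k/n}\,\|x\|$. The linear term is at most $b_z(x)$, because $e_\emptyset=\chi_0(S)\in\mathcal Y$.

We may therefore take $\bar b_z(x)=3b_z(x)+3\sqrt{k/n}\,\|x\|$. By Claim ii with $T=n$, both mean squares are $O(k/n)\|x\|^2\le n^{-1/2}\|x\|^2$.

(b) Let $u$ attain the maximum in (11) at $x$. Use $u\pm e$ in (11) at the points $x\pm e$. The second difference of $g_z$ is then at least

$$2\|e\|^2-\big\langle JB_z^\top[y(u+e)+y(u-e)-2y(u)],\,x\big\rangle-\big\langle JB_z^\top[y(u+e)-y(u-e)],\,e\big\rangle .$$

By Claim iii and the convexity of $\mathcal Y$, the bracketed vectors lie in $n^{20}\|e\|^2\mathcal Y$ and $2n^{20}\|e\|\mathcal Y$, respectively. The other terms of $h_z$ are convex, so we may take

$$\epsilon_z(x,e)=n^{20}\big(\|e\|^2b_z(x)+2\|e\|b_z(e)\big).$$

By Claim ii with $T=N$, its mean is at most $n^{-2}\sqrt{17k}\,(\|x\|+2)\|e\|^2$. This is at most $\|e\|^2$ when $\|x\|\le11$.

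(c) Let $x_m=\langle J\chi_m(S),x\rangle$. Use a common vector $\sum_m\gamma_m\chi_m(S)$ in all the functions $l_z$ with $z\in S$, and optimize over $\gamma$. Claim i and the Cauchy-Schwarz inequality give

$$\frac1n\sum_{z\in S}l_z(x)\ge\Big(\sum_{m=1}^{k-1}\frac{m+1}{2n}(x_{m+1}-x_m)^2\Big)^{1/2}\ge\frac1{\sqrt{2nH}}\sum_{m=1}^{k-1}|x_{m+1}-x_m| .$$

The linear term averages to $-x_1/\sqrt{2nH}$, and $g_z\ge0$. Hence

$$\frac1n\sum_{z\in S}h_z(x)\ge-\frac{\min_{1\le m\le k}x_m}{\sqrt{2nH}} .$$

By (2), the average of $x_1,\dots,x_k$ is at most $(k^{-1/2}+n^{-30})\|x\|\le w/2$. The minimum is no larger, which proves (c).

(d) By Claim iii,

$$g_z(tx_S)\le\max_u\big\{\tfrac12\|u\|^2+8n^{-2}(1+\|u\|^2)-\|u\|^2\big\}=8n^{-2}.$$

Every vector in $\Gamma$ is orthogonal to $e_\emptyset$, so Claim i and (2) give $l_z(tx_S)\le4n^{-60}$. Finally, $\langle B_z^\top e_\emptyset,\psi(S)\rangle=w/\sqrt n$. By (2), the linear term is at most $-t\Delta+2n^{-60}$. □

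### A.8. Proof of Claim v

*Proof.* Let $\epsilon=n^{-4}/5$. For one regularizer, the functions $d_K$ are 1-Lipschitz and totally ordered. Group them by their mean on the unit sphere of $\mathbb R^p$ into at most $1+1/\epsilon$ classes, so that the means within a class differ by at most $\epsilon$.

The pointwise supremum and infimum of a class are 1-Lipschitz. By the total order, a single member of the class approximates either one arbitrarily well on any finite set. By equicontinuity, the same holds uniformly on the sphere. So the means of these two envelopes also differ by at most $\epsilon$. The whole list produces at most $2^{n+1}(1+1/\epsilon)$ envelopes.

By Lévy's inequality, a 1-Lipschitz function of a uniform unit vector in $\mathbb R^p$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cp\epsilon^2}$, where $c>0$ is absolute. Take an $\epsilon$-net of size at most $(3/\epsilon)^{q+1}$ in the unit sphere of a subspace of dimension $q+1$, and apply a uniformly random rotation.

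We have $p\epsilon^2\ge n^{203}/25$, while the logarithm of the number of pairs of a net point and an envelope is $O(n^{202}\log n)$. By a union bound, for some rotation every envelope is within $\epsilon$ of its mean on the net. Let $W$ be the rotated subspace. On its unit sphere, every envelope is within $2\epsilon$ of its mean. Each $d_K$ lies between the envelopes of its class, so it varies by at most $5\epsilon$. □

### A.9. Proof of Claim vi

*Proof.* Let $\eta=n^{-4}$ and $K=\{\mathcal R\le\mathcal R(\theta)\}$. Consider the following unit vectors of $W$:

$$u_0=\sqrt{1-\|x\|^2}\,\theta^*+x,\qquad u_1=\sqrt{1-\|x^\circ\|^2}\,\theta^*+x^\circ .$$

Since $\theta\in K$, we have $d_K(u_0)\le\|v\|+\|x\|^2$. By Claim v, $d_K(u_1)\le d_K(u_0)+\eta<1$. So we can choose $\theta'\in K$ such that $s=\|\theta'-u_1\|$ satisfies

$$s\le d_K(u_1)+\eta\le\|v\|+\|x\|^2+2\eta\le0.1 .$$

Write $\theta'=\theta^*+x'+v'$. Projecting $\theta'-\theta^*=(\theta'-u_1)+(u_1-\theta^*)$ on $V^\perp$ gives $\|v'\|\le s+\|x^\circ\|^2$. This is the required bound on $v'$.

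Write the projection of $\theta'$ on $W$ as $tu_2$, where $u_2$ is a unit vector and $t\ge0$. Then $|t-1|\le s\le0.1$. By Claim v again,

$$\|\theta'-u_2\|\ge d_K(u_2)\ge d_K(u_1)-\eta\ge s-2\eta .$$

Hence

$$t\|u_1-u_2\|^2=s^2-\|\theta'-u_2\|^2\le4s\eta .$$

The vector $x'-tx^\circ$ is the projection of $t(u_2-u_1)$ on $V$. Its squared norm is therefore at most $4ts\eta\le n^{-4}$. □
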